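# Which Vehicle-to-Vehicle Warning Upgrades Never Backfire? A Blackwell Theorem for Endogenous Accident Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle-to-vehicle (V2V) warning changes how people drive, and so changes the probability of the accident it reports. As a result, a more informative warning system can *backfire*, raising both the accident probability and the social cost. We work in the single-road model of Gould and Brown, extended to arbitrary signals, and determine exactly which replacements never backfire, whatever the accident curve and the drivers' common accident cost. The ratio of new to old miss probabilities, at equal false-alarm rates, must be at most one and must not increase with the false-alarm rate. The guarantee extends to heterogeneous drivers under a sharp log-concavity condition on their accident costs. To cover all populations, the ratio must be constant. For any sensor and adoption level that can reproduce the existing system, we then construct the most informative display policy that meets the monotone-ratio criterion. This policy depends on neither the accident curve nor the drivers' costs.

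## I. Introduction

Safety technology is used by people who adapt to it. A driver who trusts her car to report hazards may take less care when it is silent, and the added risk falls partly on others. Such offsetting behavior has long been studied for physical safety equipment [1], [2]. In traffic networks, information can likewise harm the travelers who receive it [3].

Gould and Brown [4] introduced a model of V2V warnings in which the hazard is *endogenous*: its probability depends on how many drivers are reckless. They studied one warning light, shown with adjustable probability. Showing it more often can raise the accident probability and, on other roads, the social cost. They left richer signals to future work. Liu, Brown and Paarporn [5] showed, in a variant of the one-light model, that wider adoption can raise the accident probability unless the display probability is re-optimized.

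For a fixed hazard probability, Blackwell's theorem [6] says exactly when one source of information is always better than another. Related comparisons exist for games [7], lemons markets [8] and social learning [9]. These results, like standard Bayesian persuasion [10], take the distribution of the state as given.

A V2V administrator knows the error rates of her equipment far better than she knows the road or its drivers. She therefore needs an answer to the question: "Which changes to a warning system are sure not to make things worse?"

We answer this question for arbitrary signals on a single road. Theorem 3.1 shows that a replacement never raises both accidents and social cost if and only if the ratio of the two miss curves is at most one and monotone. The guarantee holds for identical drivers and for a log-concave class of heterogeneous populations, and Theorem 3.4 shows that this class is sharp. Theorem 3.5 constructs the most informative display policy that meets the criterion. We close by applying the criterion to more frequent warnings, additional reports and wider adoption.

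Several ingredients have precedents. Mu, Pomatto, Strack and Tamuz [11] showed that Blackwell's order is stochastic dominance of a "perfected" log-likelihood ratio. Our criterion adds the *dispersive* order on that same statistic. Dispersion of other quantities is used to rank signals in [12], [13], and ratio orders of a similar form appear in [8] and in reliability theory [14]. The link between log-concavity and the preservation of dispersion is due to Lewis and Thompson [15].

## II. Model and Performance Metrics

### A. Game Setup

A unit mass of drivers uses a road on which an accident is either present or absent. A driver with accident cost $r>0$ pays:

| | Accident | No accident |
|---|---|---|
| Careful | $0$ | $1$ |
| Reckless | $r$ | $0$ |

The distribution of $r$ is the *population*, and $\mathbb E$ denotes an average over it. The *accident curve* $p:[0,1]\to[0,1]$ is continuous and strictly increasing. It maps the expected reckless mass to the accident probability. A *road* is an accident curve together with a population. In [4], all drivers have the same $r>1$.

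A *warning system* $A=(\pi_0,\pi_1)$ is a pair of probability measures on a Polish space. Each driver's signal has law $\pi_1$ if there is an accident and $\pi_0$ otherwise, regardless of her $r$. Signals may be correlated across drivers. Write $L_A=d\pi_1/d\pi_0$, with $L_A=\infty$ on a $\pi_0$-null set carrying the singular part of $\pi_1$. Expectation under $\pi_0$ is written $\mathbb E_0$, so $\mathbb E_0L_A\le1$.

The uninformative system is denoted $\varnothing$. For an adoption level $y$, the system $A^y$ gives the signal of $A$ with probability $y$ and a distinct blank signal otherwise. The model of [4] is $A^y$, where $A$ is a light that comes on with probability $\beta t$ given an accident and $\beta f$ otherwise. Here $f<t$ are the sensor's false- and true-positive rates, and $\beta$ is the display probability.

### B. Signaling Equilibrium

A strategy profile gives a probability of recklessness for each $r$ and each signal. Let $a(r)$ and $b(r)$ be the resulting probabilities that type $r$ is reckless with and without an accident, and let $\bar a,\bar b$ be their population averages. At accident probability $P$, type $r$ has expected cost

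$$J(r)=rP\,a(r)+(1-P)(1-b(r)).$$

In a *signaling equilibrium*, every type minimizes $J(r)$ given $P$, and

$$P=p(d),\qquad d=(1-P)\bar b+P\bar a. \tag{1}$$

The *social cost* is $S=\mathbb EJ(r)$. These definitions reduce to those of [4] for its one-light system.

The *miss curve* $\varphi_A(b)$ is the least $a$ that a driver can achieve with a given $b$. It is the miss probability of the best test with false-alarm rate $1-b$. By the Neyman–Pearson lemma, $\varphi_A(b)=\int_0^bq_A$, where $q_A$ is the quantile function of $L_A$ under $\pi_0$. Miss curves are exactly the continuous convex functions on $[0,1]$ with $0\le\varphi(b)\le b$.

For $x>0$, define

$$v_A(x)=\min_{b\in[0,1]}\{x\varphi_A(b)+1-b\}=\mathbb E_0\min\{xL_A,1\}. \tag{2}$$

This function is concave and nondecreasing, with $v_A(x)\le\min\{x,1\}$. The minimizers form the interval

$$\mathcal B_A(x)=\big[\pi_0(xL_A<1),\ \pi_0(xL_A\le1)\big].$$

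Every selection from $\mathcal B_A$ is nonincreasing in $x$. Where $v_A$ is differentiable, the minimizer $b$ is unique, every selection is continuous, and $v_A'(x)=\varphi_A(b)$.

Let $o=P/(1-P)$ be the accident odds. A best response has $b(r)\in\mathcal B_A(ro)$ and $a(r)=\varphi_A(b(r))\le b(r)$. In equilibrium, therefore,

$$K:=\frac{S}{1-P}=\mathbb E\,v_A(ro). \tag{3}$$

We call $K$ the *normalized cost*. It is increasing in both $S$ and $P$.

**Proposition 2.1.** *Every road and warning system has a signaling equilibrium. All its equilibria have the same $P\in(0,1)$ and the same $S$.*

The proof is in the Appendix. We write $P_A,S_A,K_A$ for the equilibrium values under $A$.

### C. Research Objectives

Replacing $A$ by $B$ *backfires* on a road if

$$P_B>P_A\quad\text{and}\quad S_B>S_A.$$

Our first objective is to characterize the replacements that never backfire. Our second is to find the most informative such replacement that given hardware allows.

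The benchmark is Blackwell's theorem for two states [6], [16]. Call $A$ a *garbling* of $B$ if it is obtained by passing the signal of $B$ through a state-independent random map. Then

$$A\text{ is a garbling of }B\iff\varphi_B\le\varphi_A\iff v_B\le v_A. \tag{4}$$

We identify systems that have the same miss curve.

## III. Our Contributions

### A. Characterization of Upgrades That Never Backfire

Write $B\succeq A$ if

$$\varphi_B\le\varphi_A\quad\text{and}\quad\varphi_B/\varphi_A\text{ is nondecreasing on }\{\varphi_A>0\}. \tag{5}$$

Call a population *regular* if $z\mapsto G(e^z)$ is log-concave, where

$$G(\rho)=\mathbb E[r\,\mathbf 1\{r\le\rho\}]$$

and $\log0=-\infty$. Identical drivers are regular. So is any population in which $\log r$ has a log-concave density $g$, because $\int_{-\infty}^ze^ug(u)\,du$ is then log-concave [17]. This includes lognormal, gamma, Weibull, uniform and Pareto accident costs.

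When $L_A>0$ almost surely under $\pi_0$, let $W_A=-\log L_A-\mathcal E$, where the signal has law $\pi_0$ and $\mathcal E$ is an independent unit exponential. This is the perfected log-likelihood ratio of [11]. We say that $W_B$ is *more dispersed* than $W_A$ if the quantile function of $W_B$ minus that of $W_A$ is nondecreasing.

**Theorem 3.1.** *For any warning systems $A$ and $B$, the following are equivalent.*

- *(a) Replacing $A$ by $B$ backfires on no road with identical drivers and $r>1$.*
- *(b) $K_B\le K_A$ on every road with a regular population.*
- *(c) $B\succeq A$.*

*When $W_A$ and $W_B$ are defined, these are also equivalent to:*

- *(d) $W_B$ is stochastically larger and more dispersed than $W_A$.*

Blackwell's condition asks only that the miss probability fall. Condition (5) also asks that its proportional fall be greatest among the most reassuring signals. If an upgrade reassures more drivers without making reassurance more reliable, the recklessness it invites can outweigh its benefit.

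The theorem does not promise fewer accidents. By (b), it promises

$$S_B\le S_A+K_A(P_A-P_B),\qquad 0\le K_A\le1.$$

So social cost can rise only if the accident probability falls by at least as much.

The proof is in Section IV. It rests on the following reformulation of (5).

**Lemma 3.2.** *$B\succeq A$ if and only if $v_B\le v_A$ and, for all $x_A,x_B>0$, $b_A\in\mathcal B_A(x_A)$ and $b_B\in\mathcal B_B(x_B)$,*

$$v_B(x_B)>v_A(x_A)\implies b_B\le b_A. \tag{6}$$

Symmetry gives a characterization for social cost alone. Let $A^\dagger=(\pi_1,\pi_0)$.

**Corollary 3.3.** *$S_B\le S_A$ on every road with identical drivers and any $r>0$ if and only if $B\succeq A$ and $B^\dagger\succeq A^\dagger$.*

*Proof.* Exchange the two states, exchange the two actions, and divide costs by $r$. This gives a game with system $A^\dagger$, accident cost $1/r$ and accident curve $1-p(1-d)$. Its equilibrium has accident probability $1-P_A$ and social cost $S_A/r$.

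If either order fails, Theorem 3.1 gives a backfire in the original or the exchanged game, so social cost rises. If both hold, neither $S/(1-P)$ nor $S/P$ rises. At least one of the two denominators does not rise, so $S$ does not rise. ∎

For example, take Gaussian sensors $\pi_0=N(0,1)$, $\pi_1=N(\theta,1)$ with $\theta\ge0$, under full adoption. With $\Phi$ the normal distribution function, $\varphi(\Phi(z))=\Phi(z-\theta)$. Since $\Phi$ is log-concave and $A^\dagger=A$, increasing $\theta$ never raises social cost for identical drivers.

Also, every $B$ satisfies $B\succeq\varnothing$, since $\varphi_B(b)/b$ is nondecreasing. For identical drivers, no system has a higher social cost than having no V2V at all.[^1]

[^1]: The second social-cost example in the July 2022 arXiv version of [4] reports $0.6257$ with warnings and $0.6$ without. Every driver there can guarantee $rp(1)=0.6$ by being reckless, and direct evaluation gives $0.545$ with warnings. The first example, which compares two informative systems, is unaffected.

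The next theorem shows that regularity is exactly the assumption needed, and identifies what survives without it.

**Theorem 3.4.**

- *(a) Suppose the population $r$ is not regular. Then there is a two-signal system $B$ such that, for every large $k$, replacing $\varnothing$ by $B$ backfires on some road with population $kr$.*
- *(b) Replacing $A$ by $B$ backfires on no road, with any population, if and only if $\varphi_B=c\,\varphi_A$ for some $c\in[0,1]$. Otherwise it backfires on a road with at most two driver types, each with $r>1$.*

The condition in (b) describes a specific upgrade. With probability $1-c$, independently of the old signal, an accident triggers an additional alarm that is never false. We thus have three levels of guarantee:

| Setting | Exact condition on $\varphi_B/\varphi_A$ |
|---|---|
| Fixed accident probability (Blackwell) | at most $1$ |
| Endogenous accidents, all regular populations | at most $1$ and nondecreasing |
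| Endogenous accidents, all populations | at most $1$ and constant |

### B. Information Design Without Knowledge of the Road

Suppose that system $A$ is in use, and a new sensor $B$ becomes available to a fraction $y\in(0,1]$ of drivers. A *display policy* is a garbling $C$ of $B$, and it produces the system $C^y$. We assume that some display policy reproduces $A$. A policy is *admissible* if $C^y\succeq A$. By Theorem 3.1, these are exactly the policies that backfire on no road with a regular population.

Let $m_A=\max_b(b-\varphi_A(b))$. For $m\in[m_A,1]$, define

$$\Psi_m(b)=\varphi_A(b)\sup_{u\le b,\ \varphi_A(u)>0}\frac{\max\{\varphi_{B^y}(u),\,u-m\}}{\varphi_A(u)}, \tag{7}$$

with $\Psi_m=0$ wherever $\varphi_A=0$.

**Theorem 3.5.** *Suppose some display policy reproduces $A$. There is a largest $m^*\in[m_A,1]$ for which $\{b:\Psi_{m^*}(b)=b-m^*\}$ has length at least $1-y$. There is an admissible policy $C_*$ such that $C_*^y$ has miss curve $\Psi_{m^*}$, and every admissible policy is a garbling of $C_*$.*

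Under full adoption $m^*=1$, and (7) simply replaces $\varphi_B/\varphi_A$ by its running maximum. The policy is optimal in informativeness. We do not claim that it minimizes cost on each individual road.

The proof has three steps:

- Lemma 3.6 identifies the miss curves that display policies can produce.
- Lemma 3.7 shows that the running maximum preserves convexity.
- The choice of $m^*$ then accounts for the unequipped drivers.

**Lemma 3.6.** *A miss curve $\varphi$ is produced by a display policy if and only if $\varphi\ge\varphi_{B^y}$ and $\varphi$ has slope one on an interval of length at least $1-y$.*

*Proof.* The slope condition says that the likelihood ratio equals one with $\pi_0$-probability at least $1-y$. Equivalently, the system is $C^y$ for some system $C$. Since

$$v_{C^y}(x)=y\,v_C(x)+(1-y)\min\{x,1\}, \tag{8}$$

it follows from (4) that $C$ is a garbling of $B$ exactly when $\varphi_{C^y}\ge\varphi_{B^y}$. ∎

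**Lemma 3.7.** *Let $\psi\le\varphi_A$ be a miss curve, and set $\Psi(b)=\varphi_A(b)\sup_{u\le b}\psi(u)/\varphi_A(u)$, with the conventions of (7). Then $\Psi$ is the least miss curve above $\psi$ that satisfies (5) relative to $A$.*

*Proof.* The case $\varphi_A\equiv0$ is trivial. Otherwise, $\psi\le\Psi\le\varphi_A$ and $\Psi/\varphi_A$ is nondecreasing. Any function above $\psi$ with a nondecreasing ratio to $\varphi_A$ lies above $\Psi$. It remains to prove that $\Psi$ is convex and continuous.

For each $u$ with $\varphi_A(u)>0$, let

$$g_u(b)=\begin{cases}\psi(b),&b\le u,\\[2pt] \max\Big\{\psi(b),\ \dfrac{\psi(u)}{\varphi_A(u)}\varphi_A(b)\Big\},&b\ge u.\end{cases}$$

This function is continuous, and it is convex on each side of $u$. If $u<1$, its right derivative at $u$ is at least $\psi'(u+)\ge\psi'(u-)$. Hence $g_u$ is convex. So $\Psi=\sup_ug_u$ is finite, convex and lower semicontinuous on $[0,1]$, and therefore continuous. ∎

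*Proof of Theorem 3.5.* For $m\ge m_A$, the function $\max\{\varphi_{B^y}(b),b-m\}$ is a miss curve below $\varphi_A$. By Lemma 3.7, $\Psi_m$ is a miss curve satisfying (5). The contact set $I_m=\{b:\Psi_m(b)=b-m\}$ is a closed interval or is empty, because $\Psi_m$ is convex and lies above that line.

We first show that $m^*$ exists. This is clear if $y=1$, so let $y<1$. Since $b-m_A\le\Psi_{m_A}(b)\le\varphi_A(b)$, the set $I_{m_A}$ contains the slope-one interval of $\varphi_A$. By Lemma 3.6 this has length at least $1-y$, so $m_A$ qualifies.

Let $m^*$ be the supremum of the qualifying values. Take $m_n\uparrow m^*$ with $[s_n,s_n+1-y]\subseteq I_{m_n}$ and $s_n\to s$. For $b\in(s,s+1-y)$ and large $n$,

$$b-m^*\le\Psi_{m^*}(b)\le\Psi_{m_n}(b)=b-m_n.$$

Hence $m^*$ qualifies. By Lemma 3.6, $\Psi_{m^*}$ is produced by a policy $C_*$, which is admissible.

Now let $C$ be any admissible policy. Put $\varphi=\varphi_{C^y}$ and $m=\max_b(b-\varphi(b))\in[m_A,1]$. Lemma 3.7 gives $\varphi(b)\ge\Psi_m(b)\ge b-m$. So $I_m$ contains the slope-one interval of $\varphi$, and $m\le m^*$. Therefore $\varphi\ge\Psi_m\ge\Psi_{m^*}$. By (4) and (8), $C$ is a garbling of $C_*$. ∎

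**Example 3.8.** The existing light has $(y,t,f)=(0.4,0.5,0.1)$. The new one has $(y,t,f)=(0.8,0.6,0.1)$, so it reaches twice as many drivers and detects more accidents. Both have $\beta=1$. The ratio of miss curves is $4/5$ on $(0,0.36]$ and falls to $4/7$ at $b=0.72$, so (5) fails.

Formula (7) gives $m^*=18/65$ and a three-color display:

- A negative reading is shown as green or amber, with equal probability.
- A positive reading is shown as amber with probability $4/13$, and as red otherwise.

Green, amber and red have likelihood ratios $4/9$, $4/5$ and $6$. On the road with $p(d)=d/7$ and $r=20$, the equilibria are:

| System | $P$ | $S$ | $K$ |
|---|---|---|---|
| Existing light | $9/179\approx0.050$ | $0.809$ | $0.852$ |
| New light, fully disclosed | $18/185\approx0.097$ | $0.875$ | $0.970$ |
| New light, policy $C_*$ | $1/17\approx0.059$ | $0.791$ | $0.840$ |

In the first two rows, the reckless drivers are exactly the equipped drivers who see no warning. In the third, drivers who see green are reckless, those who see amber mix, and all others are careful. Full disclosure backfires, and $C_*$ improves on full disclosure in both metrics.

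### C. Display Frequency, Additional Reports and Adoption

We now apply the criterion to three common ways of improving V2V. Let $A\otimes C$ be the system that shows conditionally independent signals from $A$ and $C$. Let $b_1=\pi_0(L_A<1)$. Define $\widehat\varphi_A$ on $[0,\infty)$ to equal $\varphi_A$ on $[0,b_1]$ and to continue with slope one.

**Proposition 3.9.**

- *(a) In the one-light model, increasing $\beta$ with $y,t,f$ fixed always satisfies (5).*
- *(b) $A\otimes C\succeq A$ for every system $C$ if and only if $z\mapsto\pi_1(L_A\le e^z)$ is log-concave.*
- *(c) $A^{y_2}\succeq A^{y_1}$ for all $0<y_1<y_2\le1$ if and only if $z\mapsto\widehat\varphi_A(e^z)$ is log-concave. This fails for every informative system whose likelihood ratio is bounded away from zero.*

Part (a) explains why the two paradoxes of [4] never occur together. Parts (b) and (c) show that this is special to $\beta$. For any light with $0<\beta f<\beta t<1$, some additional report backfires on some road, and so does some increase in adoption.

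*Proof.* (a) The miss curve has slopes $(1-\beta t)/(1-\beta f)$, $1$ and $t/f$, on consecutive intervals of lengths $y(1-\beta f)$, $1-y$ and $y\beta f$. Intervals of length zero are omitted. Raising $\beta$ lowers the curve, by (4). On the new curve's first interval, both curves are linear, so their ratio is constant. Beyond it, the new curve has the weakly larger slope and the weakly smaller value, so the ratio is nondecreasing.

(b) This is proved at the end of Section IV.

(c) Let $c_y=1-y(1-b_1)$. On $[0,c_y]$ we have $\varphi_{A^y}(b)=y\widehat\varphi_A(b/y)$, with slope at most one. On $(c_y,1)$ the slope is $q_A(1-(1-b)/y)\ge1$. Beyond $c_{y_2}$, the curve for $y_2$ therefore has the weakly larger slope. It has the weakly smaller value everywhere, so the ratio is nondecreasing there.

It follows that $A^{y_2}\succeq A^{y_1}$ exactly when $\widehat\varphi_A(\lambda u)/\widehat\varphi_A(u)$ is nondecreasing, where defined, for $u\le c_{y_2}/y_1$. Here $\lambda=y_1/y_2$. Letting $y_2\to0$ with $\lambda$ fixed covers all $u>0$. Monotonicity for every $\lambda\in(0,1)$ says that $\log\widehat\varphi_A(e^z)$ has nonincreasing increments, which is concavity.

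Finally, suppose $L_A$ is bounded away from zero. Then $\log\widehat\varphi_A(e^z)-z$ is bounded on $\mathbb R$ and tends to $0$ as $z\to\infty$. If it is concave, it vanishes identically. Then $L_A\ge1$ almost surely, and $\mathbb E_0L_A\le1$ forces $A=\varnothing$. ∎

## IV. Proofs of Theorems 3.1 and 3.4

*Proof of Lemma 3.2.* Suppose $B\succeq A$. Then $v_B\le v_A$ by (4). Assume that (6) fails, so that $b_B>b_A$ and

$$s_B:=1-v_B(x_B)<s_A:=1-v_A(x_A).$$

By (2), $x_A\varphi_A(u)\ge u-s_A$ for all $u$, with equality at $b_A$. The same holds for $B$. In particular $b_B>b_A\ge s_A>s_B$. Using (5) for the middle inequality,

$$\begin{aligned}(b_A-s_B)(b_B-s_A)&\le x_Ax_B\,\varphi_B(b_A)\varphi_A(b_B)\\&\le x_Ax_B\,\varphi_B(b_B)\varphi_A(b_A)=(b_B-s_B)(b_A-s_A).\end{aligned}$$

But the first expression exceeds the last by $(b_B-b_A)(s_A-s_B)>0$, a contradiction.

Conversely, assume $v_B\le v_A$ and (6). Then $\varphi_B\le\varphi_A$. Take $b<1$ at which $\varphi_B(b)>0$ and both curves are differentiable. Both derivatives are then positive. Apply (6) with

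$$b_A=b,\quad x_A=1/\varphi_A'(b),\qquad b_B\in(b,1),\quad x_B=1/\varphi_B'(b_B+).$$

It gives $v_B(x_B)\le v_A(x_A)$. Letting $b_B\downarrow b$, we obtain

$$1-b+\frac{\varphi_B(b)}{\varphi_B'(b)}\le1-b+\frac{\varphi_A(b)}{\varphi_A'(b)}.$$

So $\log(\varphi_B/\varphi_A)$ has a nonnegative derivative almost everywhere on $\{\varphi_B>0\}$. It is continuous on that interval and locally Lipschitz in its interior, hence nondecreasing. To the left of the interval, the ratio is zero wherever it is defined. ∎

The next lemma is the only property of (1) needed for sufficiency.

**Lemma 4.1.** *Consider two equilibria on one road, under systems $A$ and $B$, possibly equal. If $\bar b_B\le\bar b_A$ and $\bar a_B\le\bar a_A$, then $P_B\le P_A$.*

*Proof.* Suppose $P_B>P_A$. Since $\bar a_A\le\bar b_A$,

$$d_B\le(1-P_B)\bar b_A+P_B\bar a_A\le d_A.$$

Then (1) gives $P_B\le P_A$, a contradiction. ∎

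The main step carries (6) from one driver to a population. Some types may become more reckless under $B$, and we must show that the other types outweigh them.

**Lemma 4.2.** *Let $B\succeq A$ and let the population be regular. Take any best responses to $A$ at odds $o_A>0$ and to $B$ at odds $o_B>0$. If $\mathbb Ev_B(ro_B)>\mathbb Ev_A(ro_A)$, then*

$$o_B>o_A,\qquad\bar b_B\le\bar b_A,\qquad\bar a_B\le\bar a_A.$$

*Proof.* The first claim follows from $v_B\le v_A$ and monotonicity. For $\rho>0$, put

$$\Delta(\rho)=v_B(\rho o_B)-v_A(\rho o_A),\qquad D(\rho)=\frac{\Delta(\rho)}{\rho},\qquad\delta(\rho)=b_B(\rho)-b_A(\rho).$$

By hypothesis, $\mathbb E\Delta(r)>0$. Any minimizer in (2) has $1-b\le v(x)\le x$, so $|\delta(\rho)|\le\min\{1,\rho o_B\}$. Together with $G(\rho)\le\rho$, this justifies the uses of Fubini's theorem and dominated convergence below.

*Step 1: $\Delta$ changes sign at most once.* We have $v_A(\rho o_A)/\rho=\mathbb E_0\min\{o_AL_A,1/\rho\}$, and likewise for $B$. So $D$ is locally Lipschitz, with

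$$D'(\rho)=\delta(\rho)/\rho^2\quad\text{almost everywhere.}$$

By Lemma 3.2, $\delta\le0$ wherever $D>0$. Thus $D$ is nonincreasing on each component of $\{D>0\}$, and no component can have a positive left endpoint. Hence $\{\Delta>0\}=(0,\rho^*)$ for some $\rho^*\in(0,\infty]$, and $\delta\le0$ on this interval.

*Step 2: a family of integrals is nonpositive.* By Fubini's theorem,

$$N(T):=\int_0^T\delta(\rho)\frac{G(\rho)}{\rho^2}\,d\rho=D(T)G(T)-\mathbb E\big[\Delta(r)\mathbf 1\{r\le T\}\big].$$

If $T\le\rho^*$, the integrand is nonpositive. If $T\ge\rho^*$, then $D(T)\le0$ and the expectation is at least $\mathbb E\Delta(r)>0$. So $N(T)\le0$ for every $T$.

*Step 3: averaging over the population.* Let $r_0\ge0$ be the bottom of the support of $r$, so that $N(r_0)=0$. By regularity, $G$ is locally Lipschitz on $(r_0,\infty)$, and $\varepsilon(\rho)=\rho G'(\rho+)/G(\rho)$ is nonnegative and nonincreasing. On that interval the population has density $\varepsilon(\rho)G(\rho)/\rho^2$.

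For $j\in\{0,1\}$, the function $w(\rho)=\rho^{-j}\varepsilon(\rho)$ is nonincreasing. Each set $\{w>s\}$ is therefore an interval from $r_0$ to some $T_s\in[r_0,\infty]$. For finite $T>r_0$,

$$\mathbb E\big[r^{-j}\delta(r)\mathbf 1\{r_0<r\le T\}\big]=\int_{r_0}^Tw\,dN=\int_0^\infty N(\min\{T,T_s\})\,ds\le0.$$

The population may also have an atom at $r_0$. Since $\mathbb E\Delta(r)>0$, we have $r_0<\rho^*$, so such an atom has $\delta(r_0)\le0$. Letting $T\to\infty$ gives

$$\mathbb E\,\delta(r)\le0,\qquad\mathbb E[\delta(r)/r]\le0. \tag{9}$$

The first inequality says that $\bar b_B\le\bar b_A$.

*Step 4: the accident state.* For every $\rho$,

$$\rho o_Ba_B(\rho)+1-b_B(\rho)=v_B(\rho o_B)\le v_A(\rho o_B)\le\rho o_Ba_A(\rho)+1-b_A(\rho).$$

Hence $o_B(a_B(\rho)-a_A(\rho))\le\delta(\rho)/\rho$. The second inequality in (9) now gives $\bar a_B\le\bar a_A$. ∎

For the converse statements, we need to build roads on which a replacement backfires.

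**Lemma 4.3.** *Fix a population $r$ and odds $x_B>x_A>0$. Suppose that $\mathbb Ev_B(rx_B)>\mathbb Ev_A(rx_A)$, and that some best responses at these odds have $\bar b_B>\bar b_A$. Then, for every large $k$, replacing $A$ by $B$ backfires on some road with population $kr$.*

*Proof.* For $i\in\{A,B\}$, let $P_i=x_i/(k+x_i)$. The given strategy of type $r$ is a best response for type $kr$ at $P_i$. As $k\to\infty$, the reckless mass $d_i$ tends to $\bar b_i$ and the social cost tends to $\mathbb Ev_i(rx_i)$. For large $k$ we therefore have $d_B>d_A$, $P_B>P_A$ and $S_B>S_A$. Choose an accident curve through $(d_A,P_A)$ and $(d_B,P_B)$. Both profiles are then equilibria. ∎

### Proof of Theorem 3.1

*(c) implies (b).* If $K_B>K_A$, then (3) and Lemma 4.2 give $P_B>P_A$, $\bar b_B\le\bar b_A$ and $\bar a_B\le\bar a_A$. This contradicts Lemma 4.1.

*(b) implies (a).* Identical drivers are regular, and a backfire strictly raises $K$.

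*(a) implies (c).* Assume that (c) fails. Suppose first that $v_B\le v_A$. By Lemma 3.2, (6) fails for some $x_A,x_B$, and necessarily $x_B>x_A$. Lemma 4.3 with $r\equiv1$ gives a backfire.

Suppose instead that $\Delta=v_B-v_A$ is positive somewhere. Fix any $r>1$, and let $\gamma=r/(1+r)$ and $g(x)=\Delta(x)/x^\gamma$. The function $g$ is locally Lipschitz, and $g(0+)=0$ because $|\Delta(x)|\le x$. So there is an $x$ at which $v_A$ and $v_B$ are differentiable, $g(x)>0$ and $g'(x)>0$. The best responses at this $x$ satisfy

$$\Delta'(x)=a_B-a_A,\qquad\Delta(x)=x(a_B-a_A)-(b_B-b_A).$$

The inequality $g'(x)>0$ therefore reads

$$x(a_B-a_A)+r(b_B-b_A)>0.$$

At accident probability $P_A=x/(r+x)$, system $B$ thus induces a strictly larger reckless mass than $A$. It also has a strictly larger cost, since $\Delta(x)>0$. Best responses are continuous at $x$, so both inequalities persist when $B$ is evaluated at a slightly larger probability $P_B$. An accident curve through $(d_A,P_A)$ and $(d_B,P_B)$ gives a backfire.

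*(c) is equivalent to (d).* The distribution function of $W_A$ is $v_A(e^z)$. So stochastic dominance is the condition $v_B\le v_A$, as shown in [11]. By Lemma 3.2, it remains to identify greater dispersion with (6).

The inverse $v_A^{-1}$ is convex on $(0,1)$, so the quantile function $\log v_A^{-1}(u)$ is locally Lipschitz. For all but countably many $u$, there is a unique best response $\tilde b_A(u)$ at $x=v_A^{-1}(u)$. The derivative of the quantile function there is

$$\frac1{xv_A'(x)}=\frac1{u-1+\tilde b_A(u)}.$$

Thus $W_B$ is more dispersed exactly when $\tilde b_B\le\tilde b_A$ almost everywhere.

Condition (6) gives $\tilde b_B(u')\le\tilde b_A(u)$ for $u'>u$, and letting $u'\downarrow u$ yields this inequality. Conversely, suppose $v_B(x_B)>v_A(x_A)$. Choose $u$ strictly between these values with $\tilde b_B(u)\le\tilde b_A(u)$. Monotonicity of best responses gives $b_B\le\tilde b_B(u)\le\tilde b_A(u)\le b_A$. ∎

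### Proof of Theorem 3.4

(a) Let $R$ be the left-continuous quantile function of $r$. For $b\in(0,1)$, put

$$\Lambda(b)=\int_0^bR,\qquad h(b)=\frac{\Lambda(b)}{R(b)},\qquad H(b)=1-b+h(b).$$

At odds $1/R(b)$, uninformed drivers have a best response with reckless mass $b$ and normalized cost $H(b)$.

We claim that if $h$ is concave, then the population is regular. In that case $h$ and $R=\Lambda/h$ are locally Lipschitz. Use the variable $\tau=\log\Lambda(b)$, for which $d\tau/db=1/h$. Since $\log R=\tau-\log h$,

$$\frac{d\log R}{d\tau}=1-h'(b)$$

almost everywhere, and this is nondecreasing. So $\log R$ is a convex function $g(\tau)$. Then $\log G(e^z)=\sup\{\tau:g(\tau)\le z\}$ is concave, which proves the claim.

For a population that is not regular, $H$ is therefore not concave. Since $H$ is left-continuous, there are $u_0,u_1,u_2,\theta\in(0,1)$ with

$$\theta u_1+(1-\theta)u_2>u_0,\qquad\theta H(u_1)+(1-\theta)H(u_2)>H(u_0). \tag{10}$$

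Put $x_i=1/R(u_i)$ and $x_B=\theta x_1+(1-\theta)x_2$. Let $B$ have two signals, with $\pi_0$-probabilities $\theta$ and $1-\theta$ and likelihood ratios $x_1/x_B$ and $x_2/x_B$.

At prior odds $x_B$, the posterior odds are $x_1$ and $x_2$. So the left sides of (10) are $\bar b_B$, for a suitable best response, and $\mathbb Ev_B(rx_B)$. The right sides are the same quantities for $\varnothing$ at odds $x_0$. Since $v_B\le v_\varnothing$, the second inequality forces $x_B>x_0$. Lemma 4.3 completes the proof.

(b) Suppose $\varphi_B=c\varphi_A$. If $c=0$, then $S_B=0$ and there is no backfire. Otherwise $v_B(x)=v_A(cx)$ and $\mathcal B_B(x)=\mathcal B_A(cx)$. A backfire would give $K_B>K_A$, and hence $co_B>o_A$. Every type would then have $b_B\le b_A$ and $a_B\le a_A$, contradicting Lemma 4.1.

Conversely, suppose that there is no backfire with at most two types, each with $r>1$. Theorem 3.1 gives $\varphi_B\le\varphi_A$. If $\varphi_B\equiv0$, take $c=0$. Otherwise let $c=\varphi_B(1)/\varphi_A(1)\in(0,1]$, and assume $\varphi_B\ne c\varphi_A$.

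These two functions agree at $0$ and $1$, so $\varphi_B'(u)<c\varphi_A'(u)$ at some $u\in(0,1)$. Choose $\kappa>1/c$ and $s>0$ with

$$\kappa\varphi_B'(u)<s<\varphi_A'(u).$$

Compare $A$ at odds $1$ with $B$ at odds $\kappa>1$, for the following two types.

- Type $r=1/s$ has $b_A<u<b_B$. Its normalized cost falls by at most $1$.
- Type $r=\eta$, with $\eta\to0$, has $v_B(\kappa\eta)-v_A(\eta)=2\lambda\eta+o(\eta)$, where $2\lambda=(\kappa c-1)\varphi_A(1)>0$. Its value of $b$ falls by at most $\pi_0(L_B\ge1/(\kappa\eta))$. This is $o(\eta)$, because $L_B$ is integrable.

Give the first type mass $\lambda\eta$ and the second type the rest. For small $\eta$, both $\bar b$ and the normalized cost are strictly larger under $B$. Lemma 4.3 gives a backfire, with both accident costs above $1$ when $k$ is large. This is a contradiction. ∎

### Proof of Proposition 3.9(b)

Let $w=\pi_0(L_A>0)$. If $w=0$, both conditions hold trivially. Otherwise, regard the law of $L_A$ under $\pi_0$, conditioned on $L_A>0$, as a population $r$. Then $\pi_1(L_A\le\rho)=wG(\rho)$, so the stated condition is regularity of this population.

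Likelihood ratios of independent signals multiply. Hence

$$v_{A\otimes C}(x)=w\,\mathbb Ev_C(rx),$$

and $\mathcal B_{A\otimes C}(x)$ consists of the numbers $1-w+w\,\mathbb Eb(r)$ with $b(\rho)\in\mathcal B_C(\rho x)$. Taking $C=\varnothing$ describes $A$ itself.

If the population is regular, Lemma 4.2 applied to $C\succeq\varnothing$ gives (6) for $A$ and $A\otimes C$. Since $A$ is a garbling of $A\otimes C$, Lemma 3.2 yields $A\otimes C\succeq A$. If the population is not regular, let $C$ be the two-signal system built from (10). Then (6) fails. ∎

## V. Conclusion

When warnings affect the hazard they report, Blackwell's order must be strengthened by one monotonicity condition. On a single road with a regular population, this condition is exactly what rules out a joint rise in accidents and social cost. It also yields a most informative display policy that can be computed from the equipment's error rates and the adoption level alone.

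We have used the consistency equation of [4]. Liu, Brown and Paarporn [5] instead average $p$ over the realized reckless mass. The two equations agree when $p$ is affine, as in Example 3.8. If signals are conditionally independent across drivers, their equation becomes $P=(1-P)p(\bar b)+Pp(\bar a)$. Lemma 4.1 holds for this equation by the same argument, so the guarantee in Theorem 3.1(b) carries over. We have not treated their equation with a common broadcast and nonlinear $p$. Several interacting hazards, and warnings that affect route choice, also remain open.

## Appendix: Proof of Proposition 2.1

If $P=0$, best responses have $\bar b=1$, and (1) gives $P=p(1)>0$. If $P=1$, they have $\bar a=0$, and (1) gives $P=p(0)<1$. So every equilibrium has $P\in(0,1)$.

For such $P$, let $d_-(P)$ be the reckless mass when drivers are reckless exactly on $\{roL_A<1\}$. Define $d_+(P)$ in the same way using $\{roL_A\le1\}$. Mixing these two best responses attains every mass in between. By dominated convergence, both functions have left limit $d_+(P)$ and right limit $d_-(P)$ at $P$. Both tend to $1$ as $P\to0$ and to $0$ as $P\to1$.

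It follows that $P^*=\sup\{P\in(0,1):P\le p(d_+(P))\}$ lies in $(0,1)$ and satisfies

$$p(d_-(P^*))\le P^*\le p(d_+(P^*)).$$

Since $p$ is continuous, some mixture satisfies (1).

If two equilibria had different accident probabilities, the one with the larger probability would have weakly smaller $\bar b$ and $\bar a$. This contradicts Lemma 4.1. So $P$ is unique, and (3) then determines $S$. ∎
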